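# Two-Layer Crossing Minimization is NP-Complete for Graphs of Bounded Pathwidth and Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that two-layer crossing minimization, with both layers free, is $\mathcal{NP}$-complete for bipartite graphs that simultaneously have treewidth 2, pathwidth at most 5 and bounded maximum degree. Since forests can be handled in polynomial time, the treewidth cannot be lowered unless $\mathcal P=\mathcal{NP}$. The problem is also $\mathcal{NP}$-complete for planar bipartite graphs of maximum degree 3 and bounded pathwidth. Hence, unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, no family of efficiently certifiable cutting planes yields branch-and-cut trees of polynomial size on these graphs.

**Keywords:** Bipartite crossing number, pathwidth, NP-completeness, branch-and-cut

## 1 Introduction

A *2-layer drawing* of a bipartite graph places the two color classes on parallel lines and represents the edges by segments. The (two-sided) *Two-Layer Crossing Minimization* problem (TLCM) asks for orders of both classes that give as few crossings as possible. It is the basic case of crossing minimization in layered graphs, and it is $\mathcal{NP}$-hard (Garey and Johnson, 1983).

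Jünger et al. (1997) attacked (TLCM) by branch-and-cut. Most of their cutting planes come from cycles and claws, for which the optimum is known exactly. Their experiments led them to ask for more knowledge of the polytope. Behind this request lies the question of how far beyond cycles and claws the optimum can be certified. The natural next candidates are graphs with small separators everywhere, such as series-parallel graphs or graphs of bounded pathwidth.

On the positive side, there is a formula for cycles (Harary and Schwenk, 1972) and a polynomial algorithm for trees (Shahrokhi et al., 2001). The problem is also fixed-parameter tractable in the number of crossings (Dujmović et al., 2008, Kobayashi and Tamaki, 2015, Fomin et al., 2025).

Hardness on graphs of small width is known for neighboring problems. On trees, it holds when one layer is fixed (Dobler, 2023) and when the maximum number of crossings per edge is minimized (Kobayashi et al., 2024). The closest result is that of Hliněný and Khazaliya (2024), who proved that the ordinary crossing number is $\mathcal{NP}$-hard for bounded pathwidth, without a bound on the degree. To our knowledge, the complexity of (TLCM) on graphs of bounded treewidth was open.

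In this paper, we show that (TLCM) is hard already for treewidth 2, even if the pathwidth and the degree are bounded as well. The last two conditions together are the main difficulty. They give the graph a drawing in which every vertical line meets a bounded number of edges. If optimal drawings were equally thin, dynamic programming would find them.

We construct thin graphs whose best drawings are thick. Two long paths that advance side by side cross less often than two paths that pass over each other in turn. Using this saving, we lock a number of *rails* into step. Locked rails pull large pendant trees to prescribed places, these trees stretch new rails into position, and the new rails lock in turn. Each doubling of the number of rails costs only a constant factor in size.

The construction is given in Section 2. In Section 3, we bound the number of crossings from below by distributing every crossing between its two edges. The starting point is that an edge is crossed by every path passing from its left to its right. This idea also underlies the fixed-edge cycle inequalities of Jünger et al. (1997) and the bounds of Shahrokhi et al. (2000). Our final encoding by sliding patterns resembles hardness proofs for multiple sequence alignment (Just, 2001). Section 4 treats degree 3 and the consequences for branch-and-cut.

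## 2 The Construction

An instance of (TLCM) is a simple bipartite graph $G=(V_1,V_2,E)$ and an integer $K$. The question is whether $G$ has a 2-layer drawing with at most $K$ crossings.

**Theorem 1.** *(TLCM) is $\mathcal{NP}$-complete for connected graphs of treewidth 2, pathwidth at most 5 and maximum degree less than $250\,000$.*

**Theorem 2.** *There is a constant $c$ such that (TLCM) is $\mathcal{NP}$-complete for connected planar graphs of maximum degree 3 and pathwidth at most $c$.*

We have not tried to optimize any constant. Membership in $\mathcal{NP}$ is clear. We reduce from 3-colorability, which is $\mathcal{NP}$-complete (Garey and Johnson, 1979). Let $H$ be a graph with nodes $1,\dots,\nu$ and with $\mu$ edges.

**Beads.** A *bead* of type $(a,p)$ consists of two nodes of $V_1$, its *hubs*, joined by $a+p$ internally disjoint paths. Of these, $a$ are *long* and have a common even number of edges, the *length* of the bead. The other $p$ are *short* and have two edges each. We put $d=p+a/2$, and write $d(e)$ for this number if $e$ lies on a long path of the bead. A *chain* is a sequence of beads joined in series at their hubs.

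We use the types in Table 1 and the constants
$$\lambda=2000,\qquad w=32\lambda,\qquad z=17.75\,\lambda,\qquad M=2z+8,\qquad \rho=1000\,w^2 .$$
Note that $8$ divides $M$, and that $z$ lies halfway between the $d$-values of $F_3$ and $F_4$.

**Table 1.** Types of beads

| | $F_r$ $(0\le r\le 7)$ | $P$ | $X$ | $Y$ | $Z$ |
|---|---|---|---|---|---|
| $a/\lambda$ | $32-r$ | 24 | 22 | 24 | 0 |
| $p/\lambda$ | $r$ | 9 | 10 | 8 | 21 |
| $d/\lambda$ | $16+r/2$ | 21 | 21 | 20 | 21 |

**Levels and sizes.** Let $q=\lceil\log_2(\nu+1)\rceil$ and $n=(q+1)M$. We divide the *levels* $1,\dots,n$ into *epochs* $0,\dots,q$ of $M$ consecutive levels each. An additional level $n+1$ belongs to epoch $q$. For an odd level, *outer* means left and *inner* means right. For an even level the meanings are exchanged. Put
$$T=60(\mu+1),\qquad \ell_\tau=(T+40)\,\rho^{\,2n+2-\tau}\quad(0\le\tau\le 2n+2).$$
All these numbers are polynomial in the size of $H$.

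Finally, let $k$ be even and $L=k^2$. Throughout, $O(\cdot)$ hides factors that are independent of $k$ and polynomially bounded in the size of $H$. Our estimates hold as soon as $k$ exceeds a suitable polynomial, and we fix such a $k$ of polynomial size.

**Rails.** There are $2^q$ rails, numbered from $0$. For epoch $s$, we divide the sequence of rails into $2^s$ intervals of equal size, called *blocks*. The first rail of a block is its *head*. If $s<q$, the first rail of its second half is its *heir*. A rail is *born* in the first epoch in which it is a head.

A rail born in epoch $s$ has *first level* $b=sM+1$ and hubs $h_b,\dots,h_{n+2}$. It consists of the following parts.

i. For $b\le j\le n$, a bead of level $j$ joins $h_j$ and $h_{j+2}$. It has type $F_{(j-1)\bmod 8}$ and length $\ell_{2j}L$.

ii. For $b\le j\le n$, two short paths join $h_j$ and $h_{j+1}$. They form the *chord* of level $j$.

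iii. A chain of beads of level $n+1$, the *core*, leads from $h_{n+1}$ to $h_{n+2}$.

The beads of a rail thus form a single chain
$$h_b,\ h_{b+2},\ \dots,\ h_{n+1},\ \text{core},\ h_{n+2},\ \dots,\ h_{b+3},\ h_{b+1}.$$
We call $h_{n+1}$ the *center* of the rail. The centers of consecutive rails are joined by a bead of type $Z$ and level $n+1$. These beads form the *spine*.

**Cores.** For a node $u$ of $H$, the core of rail $u$ consists of a $Z$-bead, then beads $1,\dots,T$ of length $L$, then another $Z$-bead. If $uv$ with $u<v$ is the $r$-th edge of $H$, then beads $60r+1,\dots,60r+20$ have type $X$ in rail $u$ and type $Y$ in rail $v$. All other numbered beads have type $P$. The core of every remaining rail, including rail $0$, consists of beads $1,\dots,T+40$ of type $P$ and length $L$.

**Anchors and tails.** A *tooth* is a pendant path. Every rail with first level $b>1$ has one *anchor* of each level $j=b-2z,\dots,b-1$. The anchor starts at $h_b$ if $j$ is odd and at $h_{b+1}$ if $j$ is even. It consists of $k$ short paths in series, called its *back*, with a tooth of $\ell_{2j-1}k$ edges rooted at the far end of each short path.

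Rail $0$ has two *tails* instead. For $i=1,2$, a chain of $k$ beads of type $(0,z)$ leads from $h_i$ to a node $g_i$. Each of its $k$ new hubs carries a tooth of $\ell_0k$ edges.

This completes the graph $G$. We regard a block as the subgraph formed by its rails, their anchors and tails, and the spine beads between them.

**Lemma 1.** *$G$ is simple, connected and bipartite, and satisfies the bounds of Theorem 1.*

*Proof.* All paths between hubs have even length, and all degrees are less than $125\lambda$. A rail arises from the square of a path by replacing edges by two-terminal series-parallel graphs. All other parts are attached at cut nodes. Hence the treewidth is 2.

For a path decomposition, move along the spine and keep the current center in the bag. Traverse its core, then the triples of consecutive hubs in order of decreasing index, and then the anchors or tails. Besides the center, this requires at most three hubs or back nodes and two further nodes at a time. □

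**Demands.** We now define $K$. An edge on a long path of level $i$ has *step* $2i$. A tooth edge in an anchor of level $i$ has step $2i-1$. Let $t_i\le z$ be the number of levels $j\le i$ that carry anchors and have the same epoch and parity as $i$.

Let $e$ be an edge of one of these two kinds. Let $B$ be a block of its epoch, and let $b$ be the first level of the head of $B$. We define $\operatorname{dem}(e,B)=\delta+\eta$, where
$$
(\delta,\eta)=\begin{cases}
\bigl(d(e)+2(i-b+1),\ t_i\bigr) & \text{on a long path of level } i\le n,\\
\bigl(d(e)+2(n-b+1),\ 0\bigr) & \text{in a core},\\
\bigl(w+2(i-b-1),\ t_i-1+\chi\bigr) & \text{in an anchor of level } i.
\end{cases}
$$
In a drawing, the *tip* of an anchor is its outermost node in $V_1$ other than its hub. We put $\chi=1$ if the tip of the level-$i$ anchor of $B$ is at least as far out as the tip of the anchor containing $e$, and $\chi=0$ otherwise. The anchors of one level are isomorphic and are linearly ordered by their tips. So the sum $S$ of all demands does not depend on the drawing.

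Let $m$ be the number of edges on long paths, and set
$$D=2z\ell_0L+S-m/2,\qquad K=\lfloor D+k^{3/2}\rfloor .$$

**Lemma 2.** *If $H$ is 3-colorable, then $G$ has a drawing with at most $D+O(k)\le K$ crossings.*

*Proof.* We assign abscissas to the nodes. The hubs $h_j$ of all rails get the same even abscissa $\xi_j$. Every rail runs from left to right in the order of its chain, each edge of a long path advances by one unit, and each core spans $(T+40)L$ units. If node $u$ has color $c\in\{0,1,2\}$, the two $Z$-beads of its core span $20cL$ and $20(2-c)L$ units. The middle node of every short path gets the abscissa of its left end. Ties are broken by a fixed order of the paths.

The anchors of level $j$ are placed side by side in the open unit interval on the outer side of $\xi_j$. The tails run outward from $\xi_1$ and $\xi_2$. In each anchor and tail, the roots of the teeth appear in outward order. Every tooth is drawn without self-crossings in the gap that follows its root.

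Call an edge of a long path or tooth *typical* if its interval of abscissas contains no hub and no root. Only $O(k)$ edges of $G$ are not typical. Every abscissa lies in the intervals of $O(1)$ edges, so these edges have $O(k)$ crossings among themselves.

A typical edge in a tail has at most $z$ crossings. A typical edge $e$ in an anchor of level $j$ is crossed at most once by each of the following, and by nothing else:

- the paths in the beads of level $j-2$;
- the paths in the chords of level at most $j-2$;
- the backs of the anchors of smaller level with the same epoch and parity;
- the backs of level $j$ whose tips are at least as far out as that of its own anchor.

These are $\sum_B\operatorname{dem}(e,B)$ crossings at most.

A typical edge $e$ of a long path is crossed once by every other long or short path that passes over it. Charge each crossing of two long paths half to either edge. If $e$ has level at most $n$, its charge is $\sum_B\operatorname{dem}(e,B)-\frac12$. In the cores the same formula holds, with $d(e)$ replaced for each $B$ by the $d$-value of the bead of $B$ at that abscissa.

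The $X$- and $Y$-beads of the $r$-th edge of $H$ lie between $60rL$ and $60(r+1)L$ units from the start of the core. Since the coloring is proper, no $Y$-bead overlaps an $X$-bead or a $Z$-bead. At any abscissa, therefore, all core beads have the same $a$ or all have the same $d$. In both cases the replacement leaves the total charge unchanged. □

## 3 Study of the Drawings with Few Crossings

In this section, we fix a drawing of $G$ with at most $K$ crossings and extract a 3-coloring of $H$. The *position* of an edge is the position of its end in $V_1$. The words left and right always refer to positions on this layer. An edge *cuts* a bead if the two hubs lie on opposite sides of it.

**Lemma 3.** *Let $Q$ be a path between nodes of $V_1$ on opposite sides of an edge $e$. If $Q$ contains no end of $e$, then an edge of $Q$ crosses $e$.*

*Proof.* The path has a subpath $x,y,x'$ with $x$ left of $e$ and $x'$ right of $e$. If $y$ precedes the end of $e$ in $V_2$, then $x'y$ crosses $e$. Otherwise $xy$ does. □

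The choice of $\rho$ ensures that, for every $\tau$,
$$\sum_{u\ge1}4^u\cdot 2w\,\ell_{\tau+u}L\cdot 3wu\ \le\ \frac{48w^2}{\rho}\,\ell_\tau L\ \le\ \frac{\ell_\tau L}{16}. \tag{1}$$
At step $u$ there are at most $4^u$ pairs of blocks. Each pair has at most $2w\ell_uL$ edges of that step, and each demand is at most $3wu$. Hence $S\le\ell_0L/16$.

We first show that the tails fix the two ends of the drawing.

**Lemma 4.** *At least $2z\ell_0L-O(k)$ crossings involve a tooth of a tail. All nodes of $V_1$ outside the tails lie between $g_1$ and $g_2$.*

*Proof.* Among the teeth of the tails, mark the $z+1$ that reach farthest left and the $z+1$ that reach farthest right. Let $\mathcal T$ be the set of edges of unmarked tail teeth that are not incident with a hub. Give each crossing to its edge in $\mathcal T$, splitting it equally if there are two.

Let $f\in\mathcal T$, and consider the chain from $g_1$ through rail $0$ to $g_2$. If $f$ cuts one of its beads, $f$ receives at least $z$. Otherwise all hubs of the chain are on one side of $f$, and $z+1$ marked teeth cross $f$. This proves the first assertion.

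Call $f$ *exact* if it receives exactly $z$. An exact edge cuts precisely one bead of the chain, this bead is in a tail, and the edge has no crossings outside this bead. Every other edge of $\mathcal T$ receives at least $z+\frac12$. So at most $2S+O(k^{3/2})<\ell_0L/4$ edges of $\mathcal T$ are not exact, and each tail has exact edges in two different teeth.

Take such edges $f,f'$ in the first tail, and suppose that both cut beads of the second tail. Then both separate $g_2$ from all hubs of the first tail. The tooth of the one nearer to $g_2$ crosses the other, a contradiction.

Thus some exact edge cuts a bead of the first tail. It separates $g_1$ from $g_2$ and from all nodes of $V_1$ outside the tails. The same holds with $g_1$ and $g_2$ exchanged. □

After a reflection, we may assume that $g_1$ is on the left. We now delete the teeth of the tails. At most $S-m/2+O(k^{3/2})$ crossings remain.

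**Items.** The *wire* of an anchor is the path from its hub to its tip. It has $O(k)$ edges. An *anchor item* is a tooth edge of an anchor with no end on the wire. A *long item* is an edge of a long path that is not incident with a hub. All but $O(k)$ of the edges that have demands are items.

An edge *meets* a long item $e$ if it crosses $e$ or equals $e$. It meets an anchor item if it crosses it. By Lemma 3, an item meets every path of a bead that it cuts.

An item $e$ *sits in* a bead of a rail if all hubs before this bead in the chain are left of $e$ and all hubs after it are right of $e$. If the bead has level $j$, both paths of every chord of that rail of level at most $j$ then cross $e$.

Let $e$ be an item of level $i\le n$, and let $B$ be a block of its epoch. The *home* of $e$ in $B$ is a bead of the head of $B$: that of level $i$ for a long item, and that of level $i-2$ for an anchor item. We call $e$ *clean for* $B$ if it sits in its home and all items of $B$ with a later step lie on its inner side.

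We go through the steps in increasing order and consider unordered pairs $\{B,B'\}$ of blocks of the current epoch, allowing $B=B'$. The *ancestor* of a pair at an earlier step is the pair of blocks that contain $B$ and $B'$ at that step. A pair is *alive* if none of its ancestors has failed. A pair that is alive *fails* at a step $\tau\le2n$ if one of its blocks contains a long path or an anchor of step $\tau$ in which no item is clean for the other block.

**Distribution of the crossings.** Each crossing has value 1 and is collected according to the following rules.

(R1) If only one of the two edges is an item, it collects the crossing.

(R2) Let both edges be long items whose levels differ by at most 4, in beads with parameters $(a,d)$ and $(a',d')$. Then the first collects
$$\alpha=\frac12+\frac{2(d-d')}{a+a'}$$
and the second collects $1-\alpha$. This rule is symmetric, and Table 1 gives $\frac14<\alpha<\frac34$.

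(R3) A crossing of an anchor item with a long item goes to the anchor item, with one exception. If the long item has the earlier step, and the pair of blocks containing the two items fails at that step, then the long item collects it.

(R4) Any other crossing of two items goes to the one with the earlier step. If the steps are equal, it is discarded.

In addition, every long item collects $\frac12$ from itself. The *surplus* $\sigma(e,B)$ is the amount that $e$ collects from edges of $B$, minus $\operatorname{dem}(e,B)$. The blocks of an epoch are disjoint, so
$$\sum_{e,B}\sigma(e,B)\ \le\ O(k^{3/2}). \tag{2}$$

**Lemma 5.** *Let a long item $e$ of level $i$ cut a bead of level $j\ge i-4$. Then $e$ collects at least $d(e)$ from this bead. It collects at least $d(e)+15$ if $j\ne i$, or if the two types are $X$ and $Y$.*

*Proof.* If the bead has type $Z$ or $j>i+4$, then $e$ collects at least 1 from each of at least $21\lambda$ paths, which suffices. Otherwise, with the notation of (R2), it collects at least
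$$p'+\alpha a'=d+\frac{(d-d')(a'-a)}{a+a'}.$$
The last term vanishes for equal types and for the pairs $P,X$ and $P,Y$. For every other pair of types with long paths, the type with larger $a$ has smaller $d$, and the term is at least $\lambda/128>15$. Two distinct levels at distance at most 4 always give such a pair. □

**Lemma 6.** *Let $\{B,B'\}$ be alive at a step $\tau\in\{2i-1,2i\}$, and let $e$ be an item of $B'$ with step at least $\tau$.*

*(a) Every long path and every anchor of $B$ with step less than $\tau$ contains an item that has $e$ on its inner side. In particular, the tip of such an anchor is left of $e$ if its level is odd, and right of $e$ if its level is even.*

*(b) Every hub $h_j$ of the head of $B$ with $j\le i-3$ is left of $e$ if $j$ is odd, and right of $e$ if $j$ is even. Hence both paths of each chord of the head of level at most $i-4$ cross $e$.*

*Proof.* Part (a) holds because no ancestor has failed.

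For (b), let $j$ be odd; the even case is symmetric. At step $2j$, the block containing $B$ has the same head as $B$. The block containing $B'$ has a long item $f$ of level $j$ that is clean for it. By (a), the bead of level $j+2$ of the head of $B$ contains an item $f'$ left of $e$. Since $f$ is clean, $h_j$ is left of $f$ and $f$ is left of $f'$. □

The next lemma is the central inequality.

**Lemma 7.** *Let $\{B,B'\}$ be alive at step $\tau$, and let $e$ be an item of $B'$ of that step. Then $\sigma(e,B)\ge0$. If the pair fails at step $\tau$ and $e$ is not clean for $B$, then $\sigma(e,B)\ge\frac14$.*

*Proof.* Let $i$ be the level of $e$ and $b$ the first level of the head of $B$. Write $\operatorname{dem}(e,B)=\delta+\eta$ as in Section 2. If $e$ is an anchor item, the exception in (R3) takes none of its crossings with $B$ away from it, because the pair is alive. We first assume $i\le n$.

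*The head.* If $e$ sits in its home, it collects at least $\delta$ from the home and the chords. We claim that otherwise it collects at least $\delta+2$ from the head, including the wires or tails of the head.

Let $e$ be a long item. By Lemma 6(b), at most 8 of the chord crossings counted in $\delta$ are missing. It therefore suffices to collect $d(e)+15$ elsewhere.

Suppose that $h_b$ is right of $e$ or $h_{b+1}$ is left of $e$. Then $i\le b+3$, so $e$ has one of the types $F_0,\dots,F_3$, and $z\ge d(e)+15$. By Lemma 6(a), all $z$ wires at the misplaced hub cross $e$. For rail $0$, Lemma 4 shows instead that $e$ cuts a bead of a tail.

Otherwise $h_b$ is left of $e$ and $h_{b+1}$ is right of $e$. As $e$ does not sit in its home, it cuts another bead of the head. This bead has level at least $i-4$ by Lemma 6(b), and Lemma 5 applies.

Now let $e$ be an anchor item. Then $i\ge b+8$. By Lemma 6(b), $e$ cuts an odd number of beads of the head, all of level at least $i-4$, and at most 4 of the chord crossings counted in $\delta$ are missing. Three cut beads give at least $63\lambda\ge w+6$. So suppose that $e$ sits in a bead of level $j\ne i-2$.

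- If $i-1\le j\le n$, then $e$ collects $w$ from this bead and crosses at least one more chord than $\delta$ requires.
- If $j=n+1$, then $e$ crosses at least $M$ more chords than required, since the last epoch has no anchors. This suffices because $2M\ge w+2$.
- If $j\in\{i-4,i-3\}$, then $e$ collects $w$ from this bead. Both hubs of the bead of level $j+2$ lie on one side of $e$. By Lemma 6(a), each long path of that bead has a node on the other side. This gives at least $25\lambda$ further crossings.

This proves the claim.

*The heir and the spine.* Suppose that the epoch is not the last one; otherwise $\eta=0$. Let $c$ be the center of the head. Select the odd anchors of the heir if $c$ is right of $e$, and the even anchors if $c$ is left of $e$. Let $h$ be the hub at which the selected anchors start.

By Lemma 6(a), at least $t_i-1\ge\eta-1$ selected anchors have their tip on the side of $e$ opposite to $c$. If $e$ sits in its home, then $c$ is on its inner side, and at least $\eta$ of them do. For an anchor item, this last count uses the definition of $\chi$.

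If $h$ is on the same side as $c$, the wires of all these anchors cross $e$. Otherwise $e$ cuts a bead of the chain that leads from $h$ through the heir and the spine to $c$. It collects at least $z+1\ge\eta+1$ from this bead. Indeed, it collects at least $21\lambda$ unless (R2) applies. If (R2) applies, $i$ is one of the last four levels of its epoch. Then $e$ has one of the types $F_4,\dots,F_7$, and Lemma 5 gives at least $d(e)\ge z+1$.

*The sum.* The two contributions come from disjoint sets of edges. They give $\sigma(e,B)\ge1$, except possibly when $e$ sits in its home and collects $\delta+\eta$ from the home, the chords and the wires just considered. In that case $\sigma(e,B)\ge0$.

If, in that case, $e$ is not clean, then an item $f$ of $B$ with a later step lies on its outer side. Join the center of the head to the end of $f$ in $V_1$, using only the spine, cores, and beads and anchors of later steps. This path crosses $e$ in an edge that has not been counted. If the pair fails at step $\tau$, then $e$ collects at least $\frac14$ from this edge under each of the four rules.

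*Core items.* Finally, let $i=n+1$. If $e$ cuts a bead of $B$ of level at most $n$, then Lemmas 5 and 6(b) give $\sigma(e,B)\ge15-8$. Otherwise all hubs $h_j$ with odd $j$ are left of $e$, and all those with even $j$ are right of $e$. So $e$ crosses every chord and cuts a core bead, and Lemma 5 gives $\sigma(e,B)\ge0$. □

**Lemma 8.** *No pair fails. Hence all surpluses are nonnegative, and their sum is $O(k^{3/2})$.*

*Proof.* Suppose that a pair fails at a step $\tau\in\{2i-1,2i\}$. The path or anchor responsible has $\ell_\tau L-O(k)$ items. By Lemma 7, the pair contributes at least $\ell_\tau L/8$ to (2) at this step.

At step $\tau+u$, the pair has at most $4^u$ descendants, each with at most $2w\ell_{\tau+u}L$ items of that step. By Lemma 6(b), these items still cross all chords of level at most $i-4$ in the other block. (A rail born after the failure has no such chords.) The rest of each demand is at most $w+z+2(u+4)\le3wu$.

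By (1), the failure and all its descendants together contribute at least $\ell_\tau L/16\ge L$. Every term in (2) belongs either to a pair that is alive or to a descendant of exactly one failure. The sum in (2) is therefore at least $L=k^2$, a contradiction. □

It remains to read off the coloring. The blocks of the last epoch are single rails. A core item $e$ is *tight* for a rail $A$ if $\sigma(e,A)<\frac14$, and *perfect* if it is tight for all rails. By Lemma 8, all but $O(k^{3/2})$ core items are perfect.

Let $e$ be tight for $A$. By the last part of the proof of Lemma 7, its demand is covered by the chords and one core bead. Any further core edge meeting $e$ would add at least $\frac14$. So would a meeting edge on a long path that is not an item. Hence $e$ sits in a core bead of $A$, meets exactly one edge on each path of this bead, and meets no other edge of that core. The edges it meets on long paths are items. By Lemma 5, the type of $e$ and the type of the bead are not $X$ and $Y$.

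Let $\operatorname{pos}_A(e)$ be the number of this bead, where $Z$-beads have the numbers $0$ and $T+1$. A perfect item meets itself, so in its own rail it sits in its own bead. For perfect items $e,f$ and rails $A,A'$ we have
$$\operatorname{pos}_A(e)<\operatorname{pos}_A(f)\quad\Longrightarrow\quad \operatorname{pos}_{A'}(e)\le\operatorname{pos}_{A'}(f), \tag{3}$$
since a strict inequality in either rail determines which item is on the left.

**Lemma 9.** *Let $I$ and $J$ be sets of core beads with long paths in two distinct rails $A$ and $A'$, respectively. If every perfect item in a bead of $I$ sits in a bead of $J$, then $|I|\le|J|$.*

*Proof.* Choose one long path in each bead of $I\cup J$. The chosen paths of $I$ contain $|I|L-O(k^{3/2})$ perfect items. Each of them crosses an item $f$ on a chosen path of $J$.

If $f$ is tight for $A$, it crosses at most one of these perfect items. Otherwise it crosses at most $4(\operatorname{dem}(f,A)+\sigma(f,A))=O(\sigma(f,A))$ of them. By Lemma 8, $|I|L\le|J|L+O(k^{3/2})$. □

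**Lemma 10.** *$H$ is 3-colorable.*

*Proof.* For each node $u$ and each $j=1,\dots,T$, choose a perfect item $e_{u,j}$ in bead $j$ of rail $u$. Put $\pi_u(j)=\operatorname{pos}_0(e_{u,j})$ and $o_u=\pi_u(1)-1$. By (3), $\pi_u$ is nondecreasing.

Also by (3), the perfect items in beads $2,\dots,j-1$ of rail $u$ sit in beads $\pi_u(1),\dots,\pi_u(j)$ of rail $0$. Likewise, those in beads $\pi_u(1)+1,\dots,\pi_u(j)-1$ of rail $0$ sit in beads $1,\dots,j$ of rail $u$. Two applications of Lemma 9 give
$$|\pi_u(j)-j-o_u|\le2. \tag{4}$$
Since $\pi_u(T)\le T+40$, we have $0\le o_u\le42$. Give $u$ the color $\lfloor o_u/15\rfloor\in\{0,1,2\}$.

Suppose that the ends $u<v$ of the $r$-th edge get the same color. Then $|o_u-o_v|\le14$, so some $j\in\{60r+1,\dots,60r+20\}$ satisfies
$$60r+o_v+6\ \le\ j+o_u\ \le\ 60r+o_v+15 .$$
By (4), $\pi_v(60r+1)<\pi_u(j)<\pi_v(60r+20)$. By (3), the item $e_{u,j}$ sits in one of the beads $60r+1,\dots,60r+20$ of rail $v$. This item has type $X$ and these beads have type $Y$, a contradiction. □

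Lemmas 1, 2 and 10 prove Theorem 1.

## 4 Degree Three and Consequences for Branch-and-Cut

In this section, we remove the nodes of large degree and then return to the polyhedral question.

*Proof of Theorem 2.* Only hubs have degree greater than 3. Replace each hub of degree $r$ by a planar wall of maximum degree 3 with $r$ disjoint rows and $r$ disjoint columns, in which every row intersects every column. The upper end of each column is a node of degree 1 in the wall, called a *terminal*. Subdivide every edge of the wall once, and put the original nodes of the wall into $V_1$. Attach the $r$ edges of the hub to distinct terminals, in the order of a planar embedding of $G$.

The resulting graph $G'$ is planar and bipartite and has maximum degree 3. The walls have bounded size, so the pathwidth of $G'$ is bounded. We keep the bound $K$.

If $H$ is 3-colorable, draw each wall in a tiny interval around the position of its hub in Lemma 2. This adds $O(k)$ edges that are not typical, and the count remains $D+O(k)$.

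Conversely, fix a drawing of $G'$. Define the position of a hub to be that of a median terminal of its wall. Let $e$ be an edge of $G$ that is not incident with a hub. Suppose that $x$ terminals of some wall lie on the side of $e$ opposite to this position, so that $x\le r/2$.

At least $x$ edges of this wall cross $e$. This is clear if every row crosses $e$. Otherwise, all nodes of $V_1$ in some row lie on one side of $e$. Each of the at least $x$ columns whose terminal is on the other side then crosses $e$.

Assign distinct crossings of this kind to the $x$ terminals. Count each as an additional crossing of $e$ with the edge of $G$ attached at that terminal. This edge is incident with a hub, so it collects nothing. With this convention, Lemma 3 holds for $e$ and all paths of $G$, and no crossing is counted twice. Section 3 produces crossings only through Lemma 3, applied to such edges $e$. Its arguments therefore remain valid. □

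In the integer program of Jünger et al. (1997), binary variables describe the order of each pair of nodes on a layer and the crossing of each pair of independent edges. The convex hull of the solutions is $\mathcal P_{\mathcal{CROSS}}(G)$.

Call a family of valid inequalities for these polytopes *certifiable* if its members have polynomial encoding length and membership in the family is in $\mathcal{NP}$. For example, a cycle or claw inequality is certified by its subgraph. The following argument is in the spirit of Karp and Papadimitriou (1982).

**Theorem 3.** *Let $\mathcal F$ be a certifiable family. Consider branch-and-cut trees for this integer program that branch on variables and use cuts from $\mathcal F$. Unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, the size of a smallest such tree proving optimality is not polynomially bounded on the graphs of Theorem 1, nor on those of Theorem 2.*

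*Proof.* By linear programming duality, the bound or the infeasibility at a leaf has a proof of polynomial size that uses polynomially many members of $\mathcal F$. A tree of polynomial size would thus give a polynomial certificate for every no-instance of an $\mathcal{NP}$-complete problem. □

This conclusion does not depend on the cost of separation or on the branching rule. Our reduction leaves open the complexity of (TLCM) for cacti, for outerplanar graphs and for graphs of bounded bandwidth.
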